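# Exploring Through Stored Rewards in Linear MDPs: Novelty Bonuses Can Fail, a Signed Bonus Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many practical exploration methods, including CAE (Li, 2026), add a bonus to a transition's reward when it is collected and leave the learner unchanged. Provable methods typically apply bonuses to candidate actions or perturb old data afresh. We ask whether stored bonuses can drive efficient exploration in linear MDPs, when the learner is $\epsilon$-greedy least-squares value iteration on a fixed embedding.

We first show that the standard bonuses can fail. In a three-dimensional linear MDP with polynomially many actions and inverse-polynomial optimal value, stored elliptical and count-based bonuses on state-action embeddings find no reward in $2^H$ episodes, with probability at least $3/4$. This holds with or without CAE's scaling strategy. We then propose PALS, a signed bonus that is written once and does no planning. With suitable clipping and $\epsilon$, it makes the same learner collect, in polynomially many episodes, a buffer that yields a near-optimal policy for every linear reward in any linear MDP. The degree of the polynomial is large.

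## 1 Introduction

Exploration in reinforcement learning (RL) is well understood in linear MDPs when the designer controls the whole algorithm. LSVI-UCB (Jin et al., 2020) adds an elliptical bonus to the value of every candidate action. Randomized value iteration (Osband et al., 2016; Ishfaq et al., 2021) draws new perturbations at each fit.

Practical methods usually have less control. Pseudocounts (Bellemare et al., 2016), RND (Burda et al., 2019) and E3B (Henaff et al., 2022) attach a number to a transition that has already happened. This number influences behavior only through what the learner fits to it.

CAE (Li, 2026) makes the distinction precise, because its bonus and its critic share one embedding. Its practical version (Algorithm 2 there) stores the elliptical bonus in the reward. Its analyzed version (Algorithm 3 there) adds the bonus to the action-value function. The appeal of CAE rests on the first inheriting the guarantees of the second. This leads to our question: *can an ordinary critic be made to explore efficiently by writing one number on each transition?*

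There are two obstacles. The critic projects the bonuses onto its features, so positive bonuses can have a negative fit at the action that matters. Stored bonuses also cannot be taken back, and an error that repels the agent from a region prevents the visits that would correct it.

We study both obstacles with a fixed embedding, a linear MDP and an exact least-squares critic. Our contributions are as follows.

1. **Standard bonuses can need exponentially many episodes** (Theorem 1). The result covers every stored bonus lying between the elliptical and count-based bonuses of the current state-action embedding, up to polynomial factors. It includes CAE's normalized UCB bonus.
2. **A signed bonus explores every linear MDP in polynomially many episodes** (Theorem 2). It uses only Gram matrices, running means and the learner's coin flips. The critic does all the planning during exploration.
3. **Stored bonuses suffice for sublinear regret** (Corollary 1), if a final phase stores a multiple of the learned value function and takes fewer random actions.

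The main observation behind the second result is that a small, state-independent penalty makes a least-squares critic *replay its own history*. Replay returns the agent to the regions where a new bonus must be written, and it cancels the effect of old bonuses there.

## 2 Related Work

**Multi-armed bandits.** Perturbed-history exploration (Kveton et al., 2019) redraws the noise on old data. Ensemble sampling (Lu & Van Roy, 2017) writes noise once, but switches among several regressors. ACB (Ash et al., 2022) also has a write-once variant. It takes a maximum over an ensemble at action selection, and its guarantee is for multi-armed bandits.

**Provable exploration in RL.** Reward-free exploration of linear MDPs is possible at much better rates than ours when the designer controls the policy (Wagenmaker et al., 2022). Langevin actor-critic methods (Lin et al., 2026) alter the critic's update. We know of no earlier guarantee for linear MDPs with a single greedy head and a write-once bonus that does no planning.

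We borrow several ideas:

- Replaying earlier policies appears in PC-PG (Agarwal et al., 2020) and in Zanette & Wainwright (2022), where those policies are stored and executed.
- Random linear rewards, applied one step at a time, appear in Zanette et al. (2020).
- Our penalty acts as a feature-matching update, as in apprenticeship learning (Abbeel & Ng, 2004) and herding (Welling, 2009).
- We select transitions by online leverage sampling (Cohen et al., 2016).
- We truncate comparator policies in the spirit of Mhammedi et al. (2023).

**Practical exploration in deep RL.** Rashid et al. (2020) observe that intrinsic rewards give no optimism to untried actions. Theorem 1 describes a different failure, which persists after the useful action has been tried many times. Castanyer et al. (2023) study the nonstationarity of bonuses, and Sun et al. (2022) relate negative reward shifts to optimistic initialization. Reward poisoning (Zhang et al., 2020; Aguilar Escamilla et al., 2026) steers a learner toward a known policy, as does the final phase of Corollary 1. During exploration, no such policy is known.

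## 3 Methodology

We write $\|x\|_{\mathbf A}=\sqrt{x^\top \mathbf A x}$ and $x^+=\max\{x,0\}$. The integral of $f$ under a measure $\nu$ is $\nu(f)$.

### 3.1 Preliminary

The MDP has a countable state space, a finite action set $\mathcal A$, horizon $H$, a fixed initial distribution, transitions $\mathbb P_h$ and rewards $r_h(s,a)\in[0,1]$. The embedding $\phi_h(s,a)\in\mathbb R^d$ is fixed and has norm at most one. Let $\phi_h^m$ be the embedding visited at step $h$ of episode $m$, and define

$$\mathbf A_h^m=\mathbf I+\sum_{i<m}\phi_h^i(\phi_h^i)^\top,\qquad \beta_h^m(s,a)=\|\phi_h(s,a)\|_{(\mathbf A_h^m)^{-1}}.$$

Without arguments, $\beta_h^m$ is evaluated at the visited pair. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) states that

$$\sum_{m\le M}(\beta_h^m)^2\le 2\log\det\mathbf A_h^{M+1}\le 2d\log(1+M).\tag{1}$$

**The learner.** Before episode $m$, it sets $V^m_{H+1}=0$ and computes, for $h=H,\dots,1$,

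$$\theta_h^m=(\mathbf A_h^m)^{-1}\sum_{i<m}\phi_h^i\big(r_h^i+b_h^i+V_{h+1}^m(s_{h+1}^i)\big),\qquad Q_h^m=\phi_h^\top\theta_h^m.\tag{2}$$

Here $V_h^m(s)$ is $\max_aQ_h^m(s,a)$ clipped to $[-L,L]$. At each step, the learner draws a uniformly random action with probability $p_m$ and otherwise acts greedily. Ties go to the first maximizer or are broken uniformly. The *stored bonus* $b_h^i$ is chosen during episode $i$ and never changed.

### 3.2 Novelty Bonuses

**Definition 1 (Novelty bonus).** Let $c_h^m$ count the earlier episodes whose embedding at step $h$ equals $\phi_h^m$. A rule is an *$\omega$-novelty bonus* if, for some $\alpha>0$ and $\gamma\in[0,1/2]$ and on every history,

$$\frac{\alpha m^\gamma}{\omega}\,\beta_h^m\ \le\ b_h^m\ \le\ \frac{\omega\,\alpha m^\gamma}{\sqrt{1+c_h^m}}.$$

Since $\beta_h^m\le(1+c_h^m)^{-1/2}$, the elliptical and count-based bonuses qualify with $\omega=1$.

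CAE multiplies the elliptical bonus by $\sqrt{\mathcal N/\nu^2}$. Here $\mathcal N\in[m,mH]$ counts the bonuses so far, and $\nu^2$ is their cumulative squared deviation, which we initialize at one to avoid dividing by zero. For $d=3$ and at most $2^H$ episodes, (1) gives $1\le\nu^2\le16H^2$. The scaled bonus then qualifies with $\gamma=1/2$ and $\omega=4H$.

### 3.3 PALS: a Penalty and a Lump Sum

PALS takes an integer $J$ and a confidence level $\delta$, and sets

$$n=J^9,\quad \eta=J^{-8},\quad \alpha=J^{5/2},\quad T=2HJn,\quad \chi=\frac{\delta}{32dH^3\log(1+2T)}.$$

**Algorithm 1: PALS**

Store zero bonuses for $T$ episodes. Then run stages $k=1,\dots,H$, each consisting of $J$ cycles of $2n$ episodes. An episode is *active* if it is among the first $n$ of its cycle and no lump sum was paid earlier in that cycle. In episode $m$ of stage $k$:

1. Set $y_h^m=0$ for all $h$.
2. **Penalty.** If the episode is active and draws no random action, set $y_h^m=-\eta$ for all $h$.
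3. **Lump sum.** If the episode is active, then with probability $\min\{1,\chi T(\beta_k^m)^2/n\}$ add $\sigma/(\sqrt T\beta_k^m)$ to $y_k^m$, where $\sigma$ is an independent uniform sign.
4. Let $\mu_h^m$ be the mean of the earlier bonuses at step $h$, and store
$$b_h^m=\mu_h^m+\alpha T\tfrac{m}{m-1}\,y_h^m .$$

The penalty lowers the fitted value of whatever the agent currently does. On average, the behaviors in the buffer become almost equally attractive, and the agent revisits them. A lump sum then breaks this tie along a poorly covered direction. For the rest of the cycle the bonus equals its running mean, which leaves the agent free to follow that direction.

## 4 Theoretical Analysis

**Definition 2 (Cumulative regret).** Let $V^\pi$ be the expected return of $\pi$, let $V^*=\max_\pi V^\pi$, and let $\pi_m$ be the policy executed in episode $m$. Then $\mathrm R_M=\sum_{m\le M}(V^*-V^{\pi_m})$.

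**Assumption 1 (Linear MDP).** For some $B\ge1$ and every $h\le H$, the reward $r_h$ and each function $\mathbb P_hf$ with $|f|\le1$ have the form $\phi_h^\top w$ with $\|w\|_2\le B$.

Jin et al. (2020) take $B=\sqrt d$. Choosing $f=1$ shows that the embedding represents constants.

**Theorem 1.** For every $H$ and $\omega\ge1$, there is an MDP satisfying Assumption 1 with three states, $d=3$, and $|\mathcal A|,B,1/V^*\le\mathrm{poly}(H,\omega)$, with the following property. Run learner (2) for $M\le2^H$ episodes with any $L\in(0,\infty]$, any schedule $(p_m)$ and any $\omega$-novelty bonus. With probability at least $3/4$, it receives no reward and $\mathrm R_M\ge MV^*/2$.

Thus no bound $\mathrm{poly}(d,H,|\mathcal A|,B)\,M^{1-c}$ with $c>0$ holds for the stored UCB bonus of CAE with this learner. Adding the elliptical bonus to the action values, as LSVI-UCB does, gives $c=1/2$ up to logarithms.

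Given a reward $r'$, the *refitted policy* is greedy for (2) on the final buffer, computed with rewards $r'$, no bonuses and clipping level $H$.

**Theorem 2.** Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. There is a universal polynomial such that the following holds whenever $J\ge\mathrm{poly}(d,H,|\mathcal A|,B,1/\varepsilon,1/\delta)$. Run learner (2) with PALS, $L=\alpha^2$ and $p_m=1/(2H)$ for $2T=4HJ^{10}$ episodes. With probability at least $1-\delta$:

1. $\mathbb E_\pi\,\beta_h^{2T+1}(s_h,a_h)\le\varepsilon$ for every policy $\pi$ and step $h$.
2. The refitted policy is $\varepsilon$-optimal, simultaneously for all rewards $r'_h=\phi_h^\top w_h\in[0,1]$ with $\|w_h\|_2\le B$.

All stored bonuses have magnitude at most $7\alpha T$.

**Corollary 1.** Under Assumption 1, for every $M$ there are a stored-bonus rule, a clipping level and a schedule $(p_m)$ for which learner (2) has $\mathbb E\,\mathrm R_M\le\mathrm{poly}(d,H,|\mathcal A|,B)\,M^{1-c}$, where $c>0$ is universal. The rule runs PALS and then stores a multiple of the refitted action values.

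## 5 Conclusion

Storing a bonus in the reward and adding it to the action value are different operations. In linear MDPs, the difference can be exponential in the horizon. Stored rewards can nevertheless make an ordinary least-squares critic explore, which supports the central idea of CAE. Our bonus achieves this by accounting for how the critic will fit it and for the bonuses already in the buffer.

## A Proof of Theorem 1

Symbols introduced here are local to this appendix. Let $G=\lceil100H\omega\rceil$, $\kappa=G^{12}$, $q=1/\kappa$ and $|\mathcal A|=\kappa^{10}$.

The states are *dead*, *passive* and *choice*, and the last two are called *live*. A *live draw* is passive with probability $q$ and choice otherwise. The initial state is a live draw with probability $q^4$ and dead otherwise. Every step has four types of state-action pairs.

| Type | State and action | $2\phi_h$ | Next state |
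|---|---|---|---|
| $0$ | dead, any action | $(1,0,0)$ | dead |
| $x$ | passive, any action | $(1,0,q)$ | live draw |
| $y$ | choice, any action but the last | $(1,q,0)$ | dead |
| $z$ | choice, last action | $(1,-1,q)$ | live draw |

Types $x$ and $z$ give reward one at step $H$, and all other rewards are zero. The indicator of these two types is $2\kappa$ times the third coordinate of $\phi_h$. Hence Assumption 1 holds with $B=5\kappa$, and $V^*=q^4$.

Modify the learner so that its greedy move has type $y$ whenever the critic strictly prefers $z$. The modified learner takes $z$ with conditional probability at most $1/|\mathcal A|$. We show that, with probability at least $3/4$, the modification is never used.

**Step 1: counts.** Let $X_t$ count events whose conditional probabilities sum to $P_t$. Both $(1+G)^{X_t}e^{-GP_t}$ and $e^{P_t/2-X_t}$ are supermartingales. By Ville's inequality, $X_t\le GP_t$ for all $t$ except with probability $e/G$. Likewise, $P_t\le2X_t+G$ for all $t$ except with probability $e^{-G/2}$.

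The modified learner is live at step $h$ with probability in $[q^{h+3},2q^{h+3}]$. After $t$ episodes, let $n_h=n_x+n_y+n_z$ count the live visits at step $h$ by type. With probability at least $3/4$, for all $t$ and $h\le H$,

$$n_h\le2Gq^{h+3}t,\quad q^{h+3}t\le2n_h+G,\quad n_x\le Gqn_h,\quad qn_h\le2n_x+G,\quad n_z\le Gq^{10}n_h,\tag{3}$$

and the first inequality also holds for $h=H+1$. We work on this event. No reward is then received for $t\le2^H$, and $n_{h+1}=n_x+n_z\le2Gqn_h$.

Fix $t$. If $n_1=0$, types $y$ and $z$ tie at every step. Otherwise $t\ge\kappa^4/(2G)$. Measure all values in units of $\alpha t^\gamma$. The bonuses on the $j$ samples of any one type then sum to at most $2G\sqrt j$.

**Step 2: induction.** We prove three claims backward in $h$.

1. $|V_h(\text{dead})|\le8G(H-h+1)/\sqrt t$.
2. The critic does not strictly prefer $z$ to $y$ at step $h$.
3. Over the $n_h$ stored live states, the quantities $|V_h(s)-V_h(\text{dead})|$ sum to at most $11G\sqrt{n_h}$, and each is at most $\kappa^2/\sqrt{n_h}$.

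These are trivial at $H+1$. At step $h$, put $n=n_h$ and $N_0=4\kappa^2$. The fitted values of types $0,x,y,z$ can be written as

$$c,\qquad c+a_x,\qquad c+a_y,\qquad c+a_x-\kappa a_y,$$

and the ridge penalty is $4c^2+N_0(a_x^2+a_y^2)$. Let $v=V_{h+1}(\text{dead})$ and $c'=c-v$. For $j\in\{x,y,z\}$, let $S_j$ be the sum of (regression target $-\,c$) over the samples of type $j$. Put $N_j=n_j+N_0$ and $\rho=S_z-n_z(a_x-\kappa a_y)$. The normal equations are

$$N_xa_x=S_x+\rho,\qquad N_ya_y=S_y-\kappa\rho,\tag{4}$$

$$(t-n+4)c'=\sum_{\text{type }0}b_h^i-4v+N_0(a_x+a_y)+\kappa\rho.\tag{5}$$

Let $S=|S_x|+|S_y|+|S_z|$. Claim 3 at step $h+1$ gives $S\le4G\sqrt n+n|c'|$. By (3), $N_x\ge(qn+N_0)/2$ and $N_y\ge n/2$. Substituting (4) into the definition of $\rho$ gives

$$\rho\Big(1+\frac{n_z}{N_x}+\frac{\kappa^2n_z}{N_y}\Big)=S_z-n_z\Big(\frac{S_x}{N_x}-\frac{\kappa S_y}{N_y}\Big),\quad\text{so}\quad|\rho|\le|S_z|+2Gq^9S.\tag{6}$$

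*The intercept is small.* By (4) and (6), the last two terms of (5) total at most $5\kappa S$ in magnitude. Using $n\le2Gq^4t$ and $|v|\le\sqrt t$, we obtain $t|c'|/2\le(2G+5)\sqrt t$. Thus $|c'|\le8G/\sqrt t$, which proves claim 1. It also gives

$$n|c'|\le q^{3/2}\sqrt n,\qquad S\le5G\sqrt n.$$

If $n=0$, then $a_x=a_y=0$ and the other claims hold. Assume $n\ge1$.

*Samples of type $z$ have little influence.* Claim 3 at step $h+1$ and $n_z\le n_{h+1}$ give $|S_z|\le(10G+\kappa^2)\sqrt{n_z}$. By (3) and (6), $|\rho|\le q^{5/2}\sqrt n$. Similarly, $|S_x|\le21G\sqrt{n_{h+1}}$. Therefore

$$|a_x|\le\frac{62G^{3/2}\sqrt{qn}}{qn+N_0}.\tag{7}$$

*Samples of type $y$ receive a large total bonus.* Let $N=n+N_0$. The linear function equal to $1$ on $y$, $-\kappa$ on $z$ and $0$ elsewhere has squared parameter norm $N_0$. By Cauchy–Schwarz, every sample of type $y$ was collected with

$$\beta^2\ge\frac1{n_y+\kappa^2n_z+N_0}\ge\frac1{2N}.$$

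By the first two inequalities of (3), the $j$-th live visit with $j\ge n/2$ occurred in an episode $i\ge t/(8G^2)$. At least $n/4$ of these visits have type $y$, and each has $(i/t)^\gamma\ge1/(3G)$. The bonuses on type $y$ therefore sum to at least $n/(17G^2\sqrt N)$.

We subtract $n|c'|+\kappa|\rho|\le2q^{3/2}\sqrt n$ and use $N\le5\kappa^2n$. Equation (4) then gives

$$a_y\ge\frac{n}{G^3N^{3/2}}.\tag{8}$$

*Comparison.* If $n\le N_0$, then (7) and (8) give

$$|a_x|\le\frac{62G^{3/2}\sqrt q\,n}{N_0}<\frac{n}{6G^3N_0}\le\kappa a_y.$$

If $n>N_0$, they give

$$|a_x|\le\frac{62G^{3/2}}{\sqrt{qn}}<\frac{\kappa}{3G^3\sqrt n}\le\kappa a_y.$$

So $a_x-\kappa a_y<0<a_y$, which proves claim 2.

Clipping is 1-Lipschitz, so the quantities in claim 3 are at most $|a_x|$ at passive states and $|a_y|$ at choice states. By (4), their sum is at most $2(|S_y|+\kappa|\rho|)+|S_x|+|\rho|\le11G\sqrt n$. Each is at most $12G\kappa/\sqrt n\le\kappa^2/\sqrt n$. This completes the induction.

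On event (3), the two learners therefore coincide. Every executed policy has value at most $2q^{H+4}\le V^*/2$. ∎

## B Proofs of Theorem 2 and Corollary 1

### B.1 Notation

For $T<m\le2T+1$, let $\Sigma_h^m=\mathbf A_h^m/T$. We use the dual pair of norms $|x|_m=\|x\|_{(\Sigma_h^m)^{-1}}$ and $\|w\|_m=\|w\|_{\Sigma_h^m}$. A vector without a step index is stacked over all steps, and $\Sigma^m$ is then block diagonal.

Let $\bar\phi_h^m$ be the mean of the earlier embeddings at step $h$. Cauchy–Schwarz gives $|\bar\phi_h^m|_m\le1$. The parameter of the constant function $1$ has $\|w\|_m^2\le3$ once $T\ge B^2$. Hence every embedding $\phi$ at step $h$ satisfies

$$1/3\le|\phi|_m^2\le T,\qquad|\phi-\bar\phi_h^m|_m\le3|\phi|_m.\tag{9}$$

The critic's fit to the centered bonuses is $\alpha\xi_h^m$, where

$$U_h^m=\frac1{\alpha T}\sum_{i<m}\phi_h^i(b_h^i-\mu_h^m),\qquad\xi_h^m=(\Sigma_h^m)^{-1}U_h^m.$$

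The update formula for centered sums (Welford, 1962) gives

$$U_h^{m+1}=U_h^m+y_h^m(\phi_h^m-\bar\phi_h^m).\tag{10}$$

Also $|y_h^m|\le2$ and $|\mu_h^m|\le\alpha\sum_i|y_h^i|\le3\alpha HJ^2$. This proves $|b_h^m|\le7\alpha T$. For large $J$, all regression targets are thus at most $T^2$ in magnitude, and $\|\theta_h^m\|_2\le T^4$.

Let $d_h^\pi$ be the state-action occupancy of $\pi$, and let $\psi_h^\pi=d_h^\pi(\phi_h)$. Any nonnegative solution of the occupancy flow equations is realized by a Markov policy, so we identify policies with their occupancies. Define

$$\nu_h^m=\frac1T\sum_{i<m}d_h^{\pi_i},\qquad\bar\nu^m=\frac{T}{m-1}\nu^m.$$

The measure $\nu_h^m$ increases with $m$ and has mass in $[1,2]$. Random actions ensure $\nu_h^m(s,a)\ge\nu_h^m(s)/K$, where $K=2H|\mathcal A|$.

Let $g_m$ be the greedy policy. Put $N_m(\pi)=\sum_hd_h^\pi(|\phi_h|_m^2)$ and $N_m=N_m(\pi_m)\ge1/3$. An episode draws no random action with probability $\bar p\ge1/2$, so $N_m(g_m)\le2N_m$. By (1),

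$$\mathbb E\sum_{T<m\le2T}N_m\le\Gamma_0T,\qquad\Gamma_0=2dH\log(1+2T).\tag{11}$$

Let $R=J^{2/3}$, and let $\Gamma$ be the polynomial in Lemma 1. An index $m$ is *sound* if the conclusions of Lemma 1 and the bound $\|\xi^i\|_i\le R$ hold at all $T<i\le m$. Soundness is determined before episode $m$. Stage $k$ starts at episode $t_k$, and $t_{H+1}=2T+1$. Set

$$\varepsilon_0=\frac{\varepsilon}{2H^2\Gamma},\qquad\sqrt C=\frac{10^5H^4K^{3/2}\Gamma}{\delta\varepsilon_0},\qquad Z^2=\frac{10^4H^2\Gamma\sqrt{CK}}{\delta}.$$

The symbol $\mathfrak o$ denotes a quantity bounded by $J^{-1/6}$ times a universal polynomial in $C,K,H,\Gamma,1/\delta$. These parameters depend on $J$ only through $\log J$. Every requirement below that $J$ be large therefore follows from the hypothesis of Theorem 2.

### B.2 Proof of Theorem 2

By Lemmas 3 and 5, with probability at least $1-\delta$, all indices are sound and every stage $k$ satisfies

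$$d_h^\pi\le C\nu_h^{t_k}\ \text{ for all }h\quad\Longrightarrow\quad|\psi_k^\pi|_{t_{k+1}}\le Z.\tag{12}$$

Since $Z^2$ grows only as $\sqrt C$, the coverage constant will not compound over the steps.

Fix a Markov policy $\pi$ and let $C'=C/(2HK)$. We define state measures $u_h$ recursively, starting from the initial distribution $u_1$. Let

$$S_h=\{s:u_h(s)>C'\nu_h^{t_h}(s)\},\qquad\tilde u_h(s,a)=u_h(s)\,\mathbf 1\{s\notin S_h\}\,\pi_h(a\mid s),$$

and let $u_{h+1}$ be the image of $\tilde u_h$ under $\mathbb P_h$. Then $S_1$ is empty, and

$$\tilde u_h\le KC'\nu_h^{t_h},\qquad u_{h+1}\le KC'\nu_{h+1}^{t_h}.\tag{13}$$

For $k<H$, consider the following policy. It follows $\pi$ until the first $h\le k$ with $s_h\in S_h$, or until step $k+1$. From then on it follows the Markov policy of $\bar\nu^{t_k}$.

By (13), the mass that switches at any one step is dominated by $KC'\nu^{t_k}$, and it remains so afterward. The mass that has not switched obeys the same bound. Since $(H+1)KC'\le C$, implication (12) applies to this policy.

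Let $\ell_k=u_{k+1}(S_{k+1})$ and write $\mathbb P_k\mathbf 1_{S_{k+1}}=\phi_k^\top w$. This function lies in $[0,1]$. Cauchy–Schwarz, Lemma 1(c) and the definition of $S_{k+1}$ give

$$\ell_k^2\le Z^2\|w\|_{t_{k+1}}^2\le Z^2\Big(2\nu_{k+1}^{t_{k+1}}(S_{k+1})+\frac\Gamma T\Big)\le Z^2\Big(\frac{2\ell_k}{C'}+\frac\Gamma T\Big).$$

Thus $\ell_k\le2Z^2/C'+\mathfrak o\le\varepsilon_0/(2H)+\mathfrak o$. Using $\beta\le1$, (13) and Lemma 1(a), we get

$$d_h^\pi(\beta_h^{2T+1})\le\sum_{k<H}\ell_k+C\sqrt{2\Gamma/T}\le\varepsilon_0.\tag{14}$$

This proves part 1.

Let $\hat Q,\hat V,\hat\pi$ be the refitted values and policy, and evaluate true values under $r'$. Lemma 1(d) gives $|\hat Q_h-r'_h-\mathbb P_h\hat V_{h+1}|\le H\Gamma\beta_h^{2T+1}$. True values lie inside the clipping range. Hence, at an optimal action,

$$(V_h^*-\hat V_h)^+\le H\Gamma\beta_h^{2T+1}+\mathbb P_h(V_{h+1}^*-\hat V_{h+1})^+.$$

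The same recursion holds for $(\hat V_h-V_h^{\hat\pi})^+$ at the action of $\hat\pi$. Unrolling both and applying (14) gives $V^*-V^{\hat\pi}\le2H^2\Gamma\varepsilon_0=\varepsilon$. ∎

### B.3 Proof of Corollary 1

Run PALS with $\delta=\varepsilon$ for $M_0=2T$ episodes. Let $\hat\theta_h$ be the heads refitted to the observed rewards. Afterward, take $p_m=\varepsilon$ and store $b_h^m=W(\phi_h^m)^\top\hat\theta_h$, where $W=T^2\sqrt M$.

Ridge regression is a contraction from the Euclidean norm of its targets to the $\mathbf A$-norm of its solution. Apart from the new bonuses, each target is at most $T^2$ in magnitude. Therefore

$$\|\theta_h^m/W-\hat\theta_h\|_{\mathbf A_h^m}\le1+\|\hat\theta_h\|_{\mathbf A_h^{M_0+1}}\le3H\sqrt{M_0}.$$

So the greedy action at $s$ loses at most $6H\sqrt{M_0}\max_a\beta_h^m(s,a)$ in $\hat Q_h$. Every action has probability at least $\varepsilon/|\mathcal A|$, so (1) gives

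$$\mathbb E\sum_{M_0<m\le M}\max_a\beta_h^m(s_h^m,a)^2\le\frac{2d|\mathcal A|\log(1+M)}{\varepsilon}.$$

Add this loss, and at most $H$ per random action, to the last recursion of Appendix B.2. We obtain

$$\mathbb E\,\mathrm R_M\le HM_0+3H^2\varepsilon M+6H^2\sqrt{2d|\mathcal A|M_0M\log(1+M)/\varepsilon}.$$

We can take $M_0\le\mathrm{poly}(d,H,|\mathcal A|,B)\,\varepsilon^{-a}$ for a universal $a$. Choosing $\varepsilon=M^{-c}$ with $c=1/(a+4)$ completes the proof. ∎

## C Lemmas

### C.1 The Critic as a Planner

**Lemma 1.** There is $\Gamma=\mathrm{poly}(d,H,B,\log T)$, with $\Gamma\ge\max\{\Gamma_0,2H^2\}$, such that with probability at least $1-1/T$ the following hold for all $h$ and $T<m\le2T+1$.

- **(a)** $\sum_h\nu_h^m(|\phi_h|_m^2)\le\Gamma$.
- **(b)** $|\bar\phi^m-\psi^{\bar\nu^m}|_m\le\Gamma/\sqrt T$.
- **(c)** $\|w\|_m^2\le2\nu_h^m((\phi_h^\top w)^2)+\Gamma/T$ whenever $\|w\|_2\le B$.
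- **(d)** Let $\ell\in\{H,L\}$, $\|w\|_2\le\ell B$ and $\|\theta\|_2\le T^4$. Let $V$ be $\max_a\phi_{h+1}^\top\theta$ clipped to $[-\ell,\ell]$, or zero if $h=H$. The ridge fit to the targets $(\phi_h^i)^\top w+V(s_{h+1}^i)$ is everywhere within $\ell\Gamma\beta_h^m(s,a)$ of $\phi_h^\top w+\mathbb P_hV$.

*Proof.* Let $\mathbb E_i$ condition on the history before episode $i$. For $X_i\in[0,1]$, we have $\mathbb E_ie^{X_i}\le e^{2\mathbb E_iX_i}$ and $\mathbb E_ie^{-X_i}\le e^{-\mathbb E_iX_i/2}$. Apply the resulting supermartingales to $X_i=((\phi_h^i)^\top w)^2$ on a $1/T$-net of the unit sphere. For every $w$, each of $\sum_iX_i$ and $\sum_i\mathbb E_iX_i$ is then at most twice the other plus $\iota\|w\|_2^2$, where $\iota=O(d\log T)$. This gives (c). It also gives $\nu_h^m(\phi_h\phi_h^\top)\preceq(2+\iota)\Sigma_h^m$, which implies (a).

For $\|w\|_2\le\sqrt T$, the differences $D_i=(\phi_h^i-\mathbb E_i\phi_h^i)^\top w$ are bounded by $2\sqrt T$. Hence $\exp(\lambda\sum D_i-\lambda^2\sum\mathbb E_iD_i^2)$ is a supermartingale for $\lambda=1/(2\sqrt T)$. A $1/T$-net gives

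$$\sum_{i<m}D_i\le\tfrac12\sqrt T\,\nu_h^m((\phi_h^\top w)^2)+O(\iota\sqrt T)$$

for all such $w$. These include every $w$ with $\|w\|_m\le1$, which proves (b).

For fixed $V$ with $|V|\le\ell$, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability $1-\delta'$ and for all $m$,

$$\Big\|\sum_{i<m}\phi_h^i\big(V(s_{h+1}^i)-\mathbb P_hV(s_h^i,a_h^i)\big)\Big\|_{(\mathbf A_h^m)^{-1}}^2\le\ell^2\big(d\log(1+m)+2\log(1/\delta')\big).$$

A $T^{-2}$-net over $\theta$ makes this bound uniform. The ridge bias adds at most $2\ell B\beta_h^m(s,a)$, which proves (d). ∎

**Lemma 2.** Let $\zeta=52\Gamma J^{-7/6}$. For sound $m$ and every policy $\pi$,

$$\langle\psi^\pi-\psi^{g_m},\xi^m\rangle\le\zeta\big(N_m(\pi)+2N_m\big).$$

*Proof.* Let $\rho_h=(Q_h^m-\mathbb P_hV_{h+1}^m)/\alpha$ and $f_h=\phi_h^\top\xi_h^m+\mu_h^m/\alpha$. Apply Lemma 1(d) with $\phi_h^\top w=r_h+\mu_h^m$. Since $L=\alpha^2\le\sqrt T$, we get $|\rho_h-f_h|\le2\Gamma|\phi_h|_m/\alpha$.

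Define $\rho_h^\pm=\rho_h$ where $|\rho_h|\le\alpha/H$, and $\rho_h^\pm=\pm2\alpha$ elsewhere. We claim that

$$\sum_hd_h^\pi(\rho_h^-)\le\mathbb E\,V_1^m(s_1)/\alpha\le\sum_hd_h^{g_m}(\rho_h^+).\tag{15}$$

For the left inequality, we show by backward induction that $V_h^m/\alpha$ dominates the remaining $\rho^-$-return of $\pi$. That return never exceeds $\alpha$, so upper clipping is harmless. Where $\rho_h^-=\rho_h$, the return is at most $Q_h^m/\alpha$ by induction. Elsewhere it is at most $-\alpha\le V_h^m/\alpha$. The right inequality follows symmetrically along greedy actions.

For large $J$, we have $|\mu_h^m|/\alpha\le\alpha/(2H)$. Thus $|\rho_h|>\alpha/H$ forces $|\phi_h|_m>\alpha/(4HR)$, and in that case

$$|\rho_h^\pm-f_h|\le3\alpha+R|\phi_h|_m\le\frac{52H^2R^2}{\alpha}|\phi_h|_m^2.$$

So $|\rho_h^\pm-f_h|\le\zeta|\phi_h|_m^2$ everywhere. Substitute this into (15), where the constants $\mu_h^m$ cancel. ∎

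### C.2 The Penalty Cancels Old Bonuses and Induces Replay

Define $G_m=\langle\psi^{g_m}-\bar\phi^m,\xi^m\rangle$. This is the advantage of the greedy policy over the buffer under the fitted bonus.

**Lemma 3.** Some index is unsound with probability at most $10HJ^{-1/3}+1/T$. Moreover, $\mathbb E\sum G_m^+\le10Hn$, where the sum is over sound active episodes.

*Proof.* Apply Lemma 2 to $\bar\nu^m$ and use Lemma 1(a,b). For sound $m$, this gives $G_m\ge-2\zeta(\Gamma+N_m)$.

Let $\Phi_m=\|\xi^m\|_m^2=|U^m|_m^2$, so that $\Phi_{T+1}=0$. The Gram matrices increase, so $\Phi$ cannot increase in an inactive episode. In a sound active episode, (9), (10) and the independence of the sign give

$$\mathbb E_m\Phi_{m+1}\le\Phi_m-2\eta\bar p\,G_m+9\eta^2N_m+9\Pr{}_m(\text{lump sum}).$$

Sum up to $\tau$, the first unsound index, or $2T+1$ if there is none. There are at most $HJ$ lump sums. By (11) and $\eta T=2HJ^2$,

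$$\mathbb E\,\Phi_\tau+\eta\,\mathbb E\sum G_m^+\le9HJ+(8\eta\zeta+9\eta^2)\Gamma T\le10HJ.$$

The second claim follows from $\eta n=J$. The first follows from Markov's inequality and Lemma 1. ∎

**Lemma 4.** Consider a cycle of stage $k$ that starts at episode $t$. Let $I$ be an initial segment of its sound active episodes, with the event $\{m\in I\}$ determined before episode $m$. Let $F(s,a)\in[0,\bar F]$ be determined before episode $t$. Then

$$\mathbb E_t\,\frac1n\sum_{m\in I}d_k^{\pi_m}(F)\ \ge\ \frac{\mathbb E_t|I|}{n}\cdot\frac{\nu_k^t(F)}{4K}-\mathfrak o\bar F.$$

*Proof.* Let $f(s)=\max_aF(s,a)$. Then $d_k^{\pi_m}(F)\ge d_k^{g_m}(f)/(2K)$. For $k=1$ this proves the lemma, because all policies share the initial distribution.

For $k>1$, write $\mathbb P_{k-1}f=\phi_{k-1}^\top w$, so that $\|w\|_m\le2\bar F$. At sound indices, $|w^\top U_{k-1}^m|\le2R\bar F$. Stage $k$ pays no lump sum at step $k-1$, so one episode changes $w^\top U_{k-1}$ by at most $\eta\bar F$. Telescoping (10) gives

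$$\Big|\sum_{m\in I}\mathbf 1\{\text{no random action}\}\,(\phi_{k-1}^m-\bar\phi_{k-1}^m)^\top w\Big|\le\frac{5R\bar F}\eta.$$

Take expectations and divide by $\bar pn$:

$$\mathbb E_t\,\frac1n\sum_{m\in I}\big(d_k^{g_m}(f)-w^\top\bar\phi_{k-1}^m\big)\ge-\frac{10R\bar F}J.$$

Finally, Lemma 1(b) gives $w^\top\bar\phi_{k-1}^m\ge\bar\nu_k^m(f)-\mathfrak o\bar F\ge\nu_k^t(F)/2-\mathfrak o\bar F$. ∎

### C.3 The Lump Sum Improves Coverage

**Lemma 5.** Fix a stage $k$. The probability $P_{\rm fail}$ that all indices are sound and (12) fails is at most $\delta/(2H)$.

*Proof.* Call a cycle starting at $t$ *open* if $t$ is sound and some policy with $d^\pi\le C\nu^{t_k}$ has $|\psi_k^\pi|_t>Z$. On the failure event, every cycle of the stage is open, because $|\cdot|_m$ decreases with $m$.

In an open cycle, choose such a $\pi$ as a function of the past, and put $\Delta=\psi_k^\pi-\bar\phi_k^t$. Lemma 1(a) gives $N_m(\pi)\le C\Gamma$ at sound $m\ge t$. Thus $Z/2\le|\Delta|_t\le2\sqrt{C\Gamma}$.

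Let $\lambda=J^{-5/6}$. Call an episode $m$ of the cycle *steady* if it is sound and $\Sigma^m\preceq(1+\lambda)\Sigma^t$. Call the cycle *regular* if all its episodes are steady. A sound episode that is not steady means that $\log\det\Sigma$ grew by at least $\lambda/2$ in its cycle. By (1), this happens in at most $2\Gamma/\lambda$ cycles.

Let $\bar{\mathbb E}$ and $\overline{\Pr}$ also average over the $J$ cycles of the stage. With Lemma 3, we have $\overline{\Pr}(\text{not regular})\le\mathfrak o$.

Set $X=6C\Gamma$ and

$$D(s,a)=\Delta^\top(\Sigma_k^t)^{-1}\big(\phi_k(s,a)-\bar\phi_k^t\big).$$

If the cycle is open and its lump sum is paid in a steady episode $m$ with $|\phi_k^m|_t\le X$, define

$$Y=\big(\sigma D(s_k^m,a_k^m)/|\phi_k^m|_m\big)^+.$$

Otherwise set $Y=0$. This measures how much the lump sum favors $\pi$. By (9), $Y\le9\sqrt{C\Gamma}$. We bound $\bar{\mathbb E}Y^2$ from both sides.

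**Lower bound.** We have $d_k^\pi(D)=|\Delta|_t^2$ and $|D|\le3|\Delta|_t|\phi_k|_t$. Embeddings with $|\phi_k|_t>X$ contribute at most $3|\Delta|_tC\Gamma/X\le|\Delta|_t^2/2$ to this expectation. For $F=D^2\mathbf 1\{|\phi_k|_t\le X\}$, Jensen's inequality gives

$$\nu_k^t(F)\ge d_k^\pi(F)/C\ge Z^4/(64C).$$

Also $F\le\mathrm{poly}(C,\Gamma)$.

Let $I$ be the set of steady active episodes. Since $X^2\le n$, the payment probability on the support of $F$ is exactly $\chi|\phi_k|_m^2/n$. In an open cycle, therefore,

$$\mathbb E_tY^2=\frac\chi2\,\mathbb E_t\,\frac1n\sum_{m\in I}d_k^{\pi_m}(F).$$

A regular cycle without a lump sum has $|I|=n$. By (11), $\overline{\Pr}(\text{lump sum})\le2H\Gamma_0\chi=\delta/(8H)$. Lemma 4 now yields

$$\bar{\mathbb E}Y^2\ge\frac{\chi Z^4}{512KC}\Big(P_{\rm fail}-\frac\delta{8H}\Big)-\mathfrak o.\tag{16}$$

**Upper bound.** Consider a regular cycle with $Y>0$. Let $m$ be the episode of its lump sum, let $m'$ be any episode in its second half, and write $g'=g_{m'}$. Let $v$ be the stacked vector whose only nonzero block, at step $k$, is $\sigma(\phi_k^m-\bar\phi_k^t)/|\phi_k^m|_m$. Then $|v|_t\le5$.

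Since $U^{m'}=U^{m+1}$, equation (10) gives

$$\xi^{m'}=\xi^m+(\Sigma^t)^{-1}v+e,\qquad\|e\|_t\le\mathfrak o.\tag{17}$$

The error $e$ has three sources:

- The change in $\Sigma$ contributes $O(\lambda R)=O(J^{-1/6})$.
- The last penalty contributes $O(\eta\sqrt{HT})$.
- Replacing $\bar\phi_k^m$ by $\bar\phi_k^t$ contributes $O(\sqrt{\lambda n/T}+n/T)$, by Cauchy–Schwarz and steadiness.

Steadiness also gives $N_m(g')\le N_t(g')\le4N_{m'}$. Apply Lemma 2 at $m'$ to $\pi$, and at $m$ to $g'$:

$$\langle\psi^\pi-\psi^{g'},\xi^{m'}\rangle\le\mathfrak oN_{m'},\qquad\langle\psi^{g'}-\bar\phi^m,\xi^m\rangle\le G_m+\mathfrak o(N_m+N_{m'}).\tag{18}$$

Next we bound how much the old bonuses disfavor $\pi$. Since $d^\pi\le2C\bar\nu^m$, we can write

$$\bar\nu^m=\frac1{2C}\,d^\pi+\Big(1-\frac1{2C}\Big)d^{\pi'}$$

for an occupancy $d^{\pi'}\le2\bar\nu^m$. Lemma 2 gives $\langle\psi^{\pi'}-\bar\phi^m,\xi^m\rangle\le G_m^++\mathfrak oN_m$. Together with Lemma 1(b), this implies

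$$\langle\bar\phi^m-\psi^\pi,\xi^m\rangle\le2CG_m^++\mathfrak oN_m.\tag{19}$$

Add the three inequalities in (18) and (19). Using (17), $|\psi^\pi|_t\le\sqrt{C\Gamma}$ and $|\psi^{g'}|_t\le2\sqrt{N_{m'}}$, we obtain

$$\langle\psi^\pi-\psi^{g'},(\Sigma^t)^{-1}v\rangle\le E,\qquad E=3CG_m^++\mathfrak o(N_m+N_{m'}).$$

Therefore $Y\le E+5|\psi_k^{g'}-\bar\phi_k^t|_t\le E+20\sqrt{N_{m'}}$. Multiplying by $Y\le9\sqrt{C\Gamma}$ and rearranging gives

$$Y^2\le400N_{m'}+18\sqrt{C\Gamma}\,E.$$

Average over the $n$ choices of $m'$ and apply $\bar{\mathbb E}$. By (11), the terms in $N_{m'}$ contribute at most $800H\Gamma+\mathfrak o$.

Given the past, an active episode pays a lump sum with $|\phi_k^m|_t\le X$ with probability at most $X^2/n$. The terms in $G_m^+$ and $N_m$ therefore contribute at most

$$\frac{\mathrm{poly}(C,\Gamma)}{nJ}\ \mathbb E\sum_{m\text{ sound, active}}\big(G_m^++\mathfrak oN_m\big)\le\mathfrak o,$$

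by Lemma 3 and (11). Cycles that are not regular also contribute $\mathfrak o$. Thus

$$\bar{\mathbb E}Y^2\le800H\Gamma+\mathfrak o.\tag{20}$$

Suppose $P_{\rm fail}>\delta/(2H)$. Since $\chi\ge\delta/(16H^2\Gamma)$, inequality (16) and the definition of $Z$ give $\bar{\mathbb E}Y^2\ge3000H\Gamma-\mathfrak o$. For large $J$, this contradicts (20). ∎

## D Limitations

We do not obtain $\sqrt M$ regret. The polynomials in both theorems have large degree, and PALS has not been tested empirically. Its guarantee requires the stated clipping level and random-action rate.

Both theorems assume a fixed embedding and exact least-squares fits, with a separate head for each step. They do not cover an embedding that is being trained. Theorem 1 does not cover bonuses computed from the next state or the Thompson sampling variant of CAE.

It remains open whether a write-once bonus that does no planning can achieve $\widetilde O(\sqrt M)$ regret in every linear MDP.
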